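\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FIT}{\mathrm{GF\_FIT}}
\newcommand{\REP}{\mathrm{GF\_REPAIR}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\NQ}{\mathrm{NTIME}(N^{O(\log N)})}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{Building Glitch-Free Decision Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A glitch is a narrow oscillation of a model's output along one feature. Chandra et al.\ showed that glitches are common in decision tree ensembles and that finding one is NP-complete. They left open how to build models without them. We determine the cost of doing so.
Deciding whether a training set of bit length $N$ is fitted by some classifier with no glitch of a given magnitude is complete for $\NQ$. The problem therefore lies outside NP, with no complexity assumption.
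When such a classifier exists for $n$ examples with $m$ features, one decision tree with $m\,n^{O(\log n)}$ leaves suffices, and for some training sets every ensemble needs $n^{\Omega(\log n)}$ leaves.
Removing the glitches of a trained model while keeping its confident predictions is NEXP-complete, even for a single tree.
The main tool is an extension principle that confines all glitch constraints to the multilinear closure of the data. It also gives an integer program that minimizes the training error over all classifiers with no glitch of the given magnitude.
Finally, if differently labeled examples differ in at least $8\log_2 n$ features, then a glitch-free tree with at most $n$ leaves is found in expected linear time. With $(1-\delta)\log_2 n$ in place of $8\log_2 n$, the full hardness returns.
\end{abstract}

\section{Introduction}\label{sec:intro}

A verifier that finds a defect in a trained model leaves the developer with a second task, which is to produce a model without the defect. For the usual consistency requirements this task is well understood. A training set has a monotone fit exactly when no two examples violate monotonicity. The same pairwise test decides whether it has a fit with a given Lipschitz constant~\cite{mcshane}.

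Chandra et al.~\cite{chandra} introduced a requirement whose violations involve three inputs. A \emph{glitch} occurs when a small increase of one feature moves the output in one direction and then back. They found glitches throughout standard tree ensemble benchmarks, including models trained for robustness or monotonicity, and they asked how glitch-free models can be built.

A constant model has no glitches, so the question is whether glitches can be avoided while agreeing with the data, or with an existing model. We settle the complexity of both versions. We put no limit on the size or architecture of the model to be built. Our lower bounds thus concern the specification itself and apply to every training method.

We make three contributions. Throughout, $n$ is the number of examples, $m$ the number of features and $N$ the bit length of the input. Logarithms have base two.

\textit{First}, we show that the data impose glitch constraints only on their \emph{multilinear closure}, which contains $n^{O(\log n)}$ relevant points whatever the dimension. Consequently, whenever any classifier fits the data and avoids glitches of a given magnitude, a single tree with $m\,n^{O(\log n)}$ leaves does so (Thm.~\ref{thm:tree}).

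\textit{Second}, we prove that this is optimal up to the constant in the exponent. The fitting problem is complete for $\NQ$ and the repair problem is NEXP-complete (Cor.~\ref{cor:main}). Some training sets force every glitch-free ensemble to have $n^{\Omega(\log n)}$ leaves, although $n$ leaves suffice if glitches are allowed (Thm.~\ref{thm:size}). Building is therefore provably harder than verifying. The search for a glitch has a polynomial-size mixed-integer linear programming (MILP) encoding~\cite{chandra}, whereas the fitting problem has no MILP encoding that can be computed in polynomial time. The bounds for fitting extend from classifiers to real-valued scores (Thm.~\ref{thm:scores}).

\textit{Third}, we give two training algorithms. One is an exact MILP encoding of quasi-polynomial size. The other runs in expected linear time when differently labeled examples differ in logarithmically many features, and this condition is optimal up to a constant factor (Thm.~\ref{thm:separated}).

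\subsection*{Related Work}

Verification of tree ensembles is NP-complete for robustness violations~\cite{kantchelian} and for glitches~\cite{chandra}. Verifiable learning~\cite{calzavara23,calzavara26} restricts the thresholds available during training so that robustness becomes easier to check. That work chooses a convenient class of models. We ask what it costs to succeed whenever any model satisfies the specification.

For sequences, the absence of short oscillations is known in signal processing as local monotonicity. Restrepo and Bovik~\cite{restrepo} introduced locally monotonic regression, and Sidiropoulos~\cite{sidiropoulos} solved its finite-alphabet version by dynamic programming. This corresponds to a single feature.

A classifier with no glitches is a half-space for the convexity generated by axis-parallel segments. Half-space separation is NP-complete in finite convexity spaces whose ground set is listed in the input~\cite{seiffarth,elaroussi}. Here only the examples are listed, and the size of the relevant ground set is the main issue.

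Our proofs use several known ideas. Balister et al.~\cite{balister} use polynomials of bounded individual degree to control a process that spreads along axis-parallel lines. Nie and Wang~\cite{nie} bound the size of a finite-degree Zariski closure by a rank argument. We compute equations for the closure as in the M\"oller--Buchberger algorithm~\cite{moller}. The lower bound starts from a version of dependency-quantified Boolean formulas~\cite{peterson} and removes negations with slice functions, following Berkowitz~\cite{berkowitz}. The size bound ends with the alternating-sum argument for parity~\cite{minsky}. The new ingredients are the extension of glitch-free functions from multilinear zero sets (Prop.~\ref{prop:extension}) and the simulation of a quasi-polynomial computation by polynomially many examples (Lemmas~\ref{lem:tables} and~\ref{lem:boxes}).

\section{Motivating Examples}\label{sec:examples}

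\noindent\textbf{Example I: a glitch forced away from the data.}
In the plane, give the label $1$ to $(\pm1,0)$ and the label $0$ to $(0,\pm1)$. No three examples are collinear, so the data contain no glitch. However, predicting $0$ at the origin creates a horizontal glitch, and predicting $1$ creates a vertical one. A training method must reason about unlabeled inputs.

\medskip
\noindent\textbf{Example II: few examples determine many predictions.}
Give the label $1$ to the $2^d$ corners of the grid $\{1,\dots,r\}^d$. A glitch-free fit must predict $1$ along the edges, then on the faces, and finally at all $r^d$ points. For $d=\log n$ and $r=n$, this means that $n$ examples determine $n^{\log n}$ predictions. Our upper bound shows that the influence of $n$ examples never reaches much further. Our lower bound shows that a region of this size can carry an arbitrary nondeterministic computation.

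\section{Formalizing Glitch-Free Decision-Makers}\label{sec:formal}

Write $[k]=\{1,\dots,k\}$. A \emph{line} of a product set $D=D_1\times\dots\times D_m\subseteq\R^m$ is obtained by fixing all coordinates but one. We write $x<_i y$ if $x_i<y_i$ and the other coordinates of $x$ and $y$ agree. The following notion of glitch is that of~\cite{chandra}.

\begin{definition}
Let $U\subseteq\R^m$ and $f\colon U\to\R$. A \emph{glitch} of $f$ is a triple $x^-<_i x<_i x^+$ in $U$ such that $f(x)$ is strictly above both of $f(x^-),f(x^+)$ or strictly below both. Its \emph{magnitude} is
\[
\frac{\min\{|f(x)-f(x^-)|,\ |f(x)-f(x^+)|\}}{x^+_i-x^-_i}.
\]
For $\alpha>0$, we call $f$ \emph{$\alpha$-free} if it has no glitch of magnitude at least $\alpha$. We call it \emph{glitch-free} if it has no glitch at all.
\end{definition}

A \emph{classifier} takes values in $\{0,1\}$. It is $\alpha$-free exactly when no triple of width at most $1/\alpha$ shows the pattern $010$ or $101$. It is glitch-free on $D$ exactly when it is monotone on each line of $D$, in a direction that may depend on the line. Composing with a nondecreasing map in each coordinate preserves glitch-freeness.

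A \emph{box} of $D$ is a set $\{x\in D: a_i\le x_i\le b_i\text{ for all }i\}$, where $a,b\in D$ and $a\le b$. Its \emph{corners} are the points with $x_i\in\{a_i,b_i\}$ for all $i$.

\begin{proposition}\label{prop:corners}
If a glitch-free function on $D$ takes the same value at all corners of a box, then it takes this value on the whole box.
\end{proposition}

\begin{proof}
Use induction on the number of coordinates $i$ with $a_i<x_i<b_i$. If $i$ is such a coordinate, then $x$ lies on a line between two points with one fewer. Their values are equal, and any other value at $x$ gives a glitch.\qed
\end{proof}

Example~I shows that a glitch-free function on a subset need not have a glitch-free extension. The next proposition gives subsets from which it always does. A polynomial is \emph{multilinear} if it has degree at most one in each variable.

\begin{proposition}[Extension]\label{prop:extension}
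Let $h_1,\dots,h_k$ be multilinear, let $Z$ be their common zero set in a product set $D$, and let $F\colon Z\to[a,b]$. Define $g=F$ on $Z$. For $x\in D\setminus Z$, let $g(x)=b$ if the first nonzero number among $h_1(x),\dots,h_k(x)$ is positive, and $g(x)=a$ otherwise. Then $g$ is monotone on every line of $D$ that is not contained in $Z$. In particular, every glitch of $g$ is a glitch of $F$.
\end{proposition}

\begin{proof}
Take such a line, and let $h_j$ be the first polynomial that does not vanish on all of it. Along the line, $h_j$ is an affine function of one variable. If it is constant, then so is $g$. Otherwise $g=a$ on one side of its root and $g=b$ on the other. If the root belongs to the line, then the value of $g$ there lies in $[a,b]$. Hence $g$ is monotone on the line.\qed
\end{proof}

We use this proposition twice. In the upper bound it lets us ignore most of the input space. In the lower bound it shows that our gadgets impose no unintended constraints.

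\section{Building Glitch-Free Decision Tree Ensemble Models}\label{sec:main}

A decision tree has tests $x_i<\eta$ at its internal nodes and real values at its leaves. An ensemble $\M$ outputs the sum $\M(x)$ of the outputs of its trees. Together with a threshold $\theta$, it computes the classifier that predicts $1$ exactly when $\M(x)\ge\theta$. Its \emph{size} is its total number of leaves. All numbers in the inputs of our problems are rational.

A \emph{training set} is a set $S\subseteq\Q^m$ of $n\ge2$ examples with labels $\lambda\colon S\to\{0,1\}$. A function \emph{fits} it if it equals $\lambda$ on $S$. We write $s\le n$ for the largest number of distinct values that one feature takes on $S$.

\subsection{Problem Statement and Complexity Results}

\begin{problem}[$\FIT$]\hfill\\
\emph{Input}: a training set $(S,\lambda)$ and a constant $\alpha>0$.\\
\emph{Output}: whether some $\alpha$-free classifier on $\R^m$ fits $(S,\lambda)$.
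\end{problem}

\begin{problem}[$\REP$]\hfill\\
\emph{Input}: an ensemble $\M$ and a constant $\alpha>0$.\\
\emph{Output}: whether some $\alpha$-free classifier on $\R^m$ predicts $1$ wherever $\M\ge1$ and $0$ wherever $\M\le-1$.
\end{problem}

Thus a repair must keep the confident predictions of $\M$ and may change the others. The upper bounds need two auxiliary results. The first replaces $\R^m$ by a finite grid, with no loss in $\alpha$.

\begin{lemma}\label{lem:grid}
Given $\alpha>0$ and nonempty sets $A_1,\dots,A_m\subseteq\Q$ of size at most $s$, one can compute in polynomial time sets $G_i\supseteq A_i$ of size at most $2s^2$ and nondecreasing right-continuous maps $\rho_i\colon\R\to G_i$ fixing $G_i$, with the following property. Put $\rho=(\rho_1,\dots,\rho_m)$. If $g$ is an $\alpha$-free classifier on $G=\prod_iG_i$, then $g\circ\rho$ is $\alpha$-free on $\R^m$.
\end{lemma}

\begin{proof}
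Put $w=1/\alpha$ and fix $i$. Cut the sorted set $A_i$ at every gap longer than $2w$, and let $I$ be the union of the convex hulls of the resulting clusters. Let $\Lambda=A_i+w\mathbb{Z}$ and $G_i=\Lambda\cap I$. A cluster of $k$ elements has length at most $2w(k-1)$, so its hull contains at most $2ks$ points of $\Lambda$. Hence $|G_i|\le2s^2$.

To obtain $\rho_i(x)$, move $x$ to the nearest point of $I$, breaking ties to the right, and then round down to $\Lambda$. Suppose that $x<z\le x+w$. If $x$ and $z$ move to the same hull, then $\rho_i(z)\le\rho_i(x)+w$, because the move does not increase their distance and $\Lambda+w=\Lambda$. Otherwise $[x,z]$ contains the midpoint of a gap longer than $2w$. It then lies inside that gap, so $\rho_i$ takes only two values on it.

The three points of a glitch of $g\circ\rho$ have distinct images under $\rho$. So a glitch of $g\circ\rho$ of width at most $w$ gives a glitch of $g$ of width at most $w$.\qed
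\end{proof}

The grid has exponentially many points. The second auxiliary result shows that few of them matter.

\begin{proposition}\label{prop:closure}
Let $G=G_1\times\dots\times G_m\subseteq\Q^m$, where $|G_i|\le q$ and $q\ge2$, and let $S\subseteq G$ have $n$ points. There is a set $U$ with $S\subseteq U\subseteq G$ and $|U|\le n^{\log q}$ such that every $F\colon U\to\R$ has an extension $g$ to $G$ with these properties:
\begin{enumerate}
\item $g$ has the same range as $F$, and every glitch of $g$ is a glitch of $F$;
\item $g$ is computed by a decision tree with at most $mq\,n^{\log q}$ leaves.
\end{enumerate}
The set $U$ and the tree can be computed in time polynomial in the input length and in $n^{\log q}$.
\end{proposition}

\begin{proof}
For $x\in\R^j$ let $\phi(x)=(\prod_{i\in I}x_i)_{I\subseteq[j]}$. For $W\subseteq\R^j$ let $\rk W$ be the dimension of the span of $\phi(W)$. Equivalently, $\rk W$ is the dimension of the space of restrictions of multilinear polynomials to $W$.

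\smallskip\noindent\textbf{Equations for the data.}
Start with $B_0=\{1\}$. For $j=1,\dots,m$, let $B_j$ be a maximal subset of the monomials $B_{j-1}\cup x_jB_{j-1}$ that is linearly independent on $S$. Then $|B_j|\le n$. Each monomial that is left out agrees on $S$ with a linear combination of $B_j$. Put the difference of the two into a list $H_j$. These lists consist of multilinear polynomials that vanish on $S$. Gaussian elimination finds them in polynomial time, since each step involves at most $2n$ monomials evaluated at the examples.

Let $Z_j\subseteq\R^j$ be the common zero set of $H_1,\dots,H_j$. We claim that every multilinear monomial in $x_1,\dots,x_j$ agrees on $Z_j$ with a linear combination of $B_j$. Such a monomial is $\mu$ or $x_j\mu$, where $\mu$ does not involve $x_j$. By induction it agrees on $Z_j$ with a combination of $B_{j-1}\cup x_jB_{j-1}$, and the equations $H_j$ reduce this to $B_j$. Therefore $\rk Z_j\le n$.

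\smallskip\noindent\textbf{Counting.}
Put $p=\log q\ge1$. We show that
\begin{equation}\label{eq:count}
|W|\le(\rk W)^p\qquad\text{for every }W\subseteq G_1\times\dots\times G_j .
\end{equation}
This is clear for $j=0$. For $j\ge1$, let $W_1$ and $W_2$ be the sets of $y\in\R^{j-1}$ that have at least one, respectively at least two, extensions $(y,t)\in W$. Put $a=\rk W_1$ and $b=\rk W_2\le a$. We have $\phi(y,t)=(\phi(y),t\phi(y))$. Project the span of $\phi(W)$ onto the first half of the coordinates. The image has dimension $a$, and the kernel contains $(0,\phi(y))$ for every $y\in W_2$. Hence $\rk W\ge a+b$. By induction,
\[
|W|\le|W_1|+(q-1)|W_2|\le a^p+(2^p-1)b^p\le(a+b)^p .
\]
The last inequality is an equality for $a=b$, and it persists for $a\ge b$ because $(a+b)^p-a^p$ is nondecreasing in $a$. This proves~\eqref{eq:count}. So each set $U_j=Z_j\cap(G_1\times\dots\times G_j)$ has at most $n^{\log q}$ points. We take $U=U_m$.

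\smallskip\noindent\textbf{The tree.}
Apply Prop.~\ref{prop:extension} to the concatenation of $H_1,\dots,H_m$, with the interval $[\min F,\max F]$. This gives $g$ and property~1. Suppose that $(x_1,\dots,x_j)\in U_j$ and $(x_1,\dots,x_{j+1})\notin U_{j+1}$. Then the first polynomial that is nonzero at $x$ belongs to $H_{j+1}$, so $g(x)$ is determined by $x_1,\dots,x_{j+1}$. The tree reads the coordinates in order and stops as soon as this happens. If it never happens, then the tree outputs $F(x)$. There is one branching with at most $q$ outcomes for each element of $U_0,\dots,U_{m-1}$, which gives property~2. Finally, $U_{j+1}$ is computed by evaluating $H_{j+1}$ on $U_j\times G_{j+1}$.\qed
\end{proof}

We call $U$ the \emph{multilinear closure} of $S$ in $G$.

\begin{theorem}\label{thm:tree}
If some $\alpha$-free classifier fits $(S,\lambda)$, then so does an $\alpha$-free classifier computed by one decision tree with at most $2ms^2\,n^{1+2\log s}$ leaves.
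\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:grid} to the feature values in $S$, and then Prop.~\ref{prop:closure} with $q=2s^2$. Let $F$ be the restriction of the given classifier to $U$, and let $g$ be its extension. Then $g\circ\rho$ is $\alpha$-free and fits the data. A test $\rho_i(x_i)<\eta$ is a threshold test on $x_i$, so the number of leaves does not grow.\qed
\end{proof}

\begin{theorem}\label{thm:membership}
$\FIT$ is in $\NQ$, and it is in NP if $s$ is bounded by a constant. $\REP$ is in NEXP.
\end{theorem}

\begin{proof}
The preceding proof shows that an instance of $\FIT$ is positive exactly when $\lambda$ has an $\alpha$-free extension $F\colon U\to\{0,1\}$. We compute $U$, guess $F$ and check all triples. This takes time polynomial in $N$ and $n^{1+2\log s}$.

For $\REP$, let $A_i$ contain $0$ and the numbers $\eta$ and $\eta-1/\alpha$ for each test $x_i<\eta$ of $\M$. In the proof of Lemma~\ref{lem:grid}, the interval $[\eta-1/\alpha,\eta]$ then lies in $I$, so $\rho_i(x)\le x$ on it. Since $\rho_i$ is nondecreasing and fixes $\eta$, we get $\rho_i(x)<\eta$ exactly when $x<\eta$. Hence $\M\circ\rho=\M$, and it suffices to guess and check a classifier on $G$.\qed
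\end{proof}

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:hard}
Fix any rational $\alpha>0$. Under polynomial-time many-one reductions:
\begin{enumerate}
\item $\FIT$ is $\NQ$-hard, even with $O(\log n)$ features;
\item $\FIT$ is NP-hard for $s\le8$;
\item $\REP$ is NEXP-hard, even if $\M$ is one tree with values in $\{-1,0,1\}$.
\end{enumerate}
\end{theorem}

The reduction passes through two kinds of constraint system. Fix integers $r\ge2$ and $K\ge1$.

\smallskip\noindent\textbf{Scoped systems.}
A \emph{scoped system} consists of a CNF formula $\varphi$ and a \emph{scope} $\sigma(X)\subseteq[K]$ for each of its variables $X$. Each variable stands for a function $[r]^K\to\{0,1\}$ that depends only on the coordinates in its scope. Some variables, with scopes of size at most two, are \emph{given} by an explicit list of values. A \emph{solution} chooses the other functions so that $\varphi$ holds at every $a\in[r]^K$. The \emph{length} $L$ of the system is $K$ plus the number of literals in $\varphi$.

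\smallskip\noindent\textbf{Table systems.}
Let $Y=[r]^{2K}$. The unknowns of a \emph{table system} are functions $Y\to\{0,1\}$, called \emph{tables}. A \emph{solution} must meet requirements of three kinds.
\begin{itemize}
\item A \emph{constraint} on three distinct tables is a pointwise inequality $P_1\wedge P_3\le P_2$ (type $\wedge$) or $P_2\le P_1\vee P_3$ (type $\vee$).
\item A \emph{pin} prescribes a constant value for a table on a subset of $Y$ obtained by fixing at most four coordinates. A table has at most $r^2$ pins. They fix the same coordinates and are pairwise disjoint.
\item Each table has a \emph{mark} for each coordinate. The mark $\uparrow$ requires the table to be nondecreasing in that coordinate, and $\downarrow$ requires it to be nonincreasing.
\end{itemize}
A solution is \emph{increasing} if all its tables are nondecreasing in all coordinates. In an increasing solution, a table is constant in each coordinate marked $\downarrow$.

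An arbitrary function on $[r]^K$ cannot be stored directly in a glitch-free model. We store it on an antichain of $Y$. Name the coordinates of $Y$ as $y_1,y_1',\dots,y_K,y_K'$, and let $\iota(a)$ be the point with $y_j=a_j$ and $y_j'=r+1-a_j$ for all $j$.

\begin{lemma}\label{lem:tables}
From a scoped system one can compute, in time polynomial in $L$ and $r$, a table system with $O(L)$ tables and constraints, including a table $P_X$ for each variable $X$, such that:
\begin{enumerate}
\item every solution of the table system gives a solution $X=P_X\circ\iota$ of the scoped system;
\item if the scoped system has a solution, then the table system has an increasing solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce tables $\mathbf 0$ and $\mathbf 1$, pinned to these values on all of $Y$. An inequality $R_1\wedge\dots\wedge R_p\le Q_1\vee\dots\vee Q_q$ between other tables, with $p,q\ge1$, is expressed by the constraints
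\[
C_{i-1}\wedge R_i\le C_i\quad(i\in[p]),\qquad C_{p+i-1}\le Q_i\vee C_{p+i}\quad(i\in[q]).
\]
Here $C_0=\mathbf 1$, $C_{p+q}=\mathbf 0$, and the other $C_i$ are fresh tables. These constraints imply the inequality. Conversely, if the inequality holds, then they are satisfied by $C_i=R_1\wedge\dots\wedge R_i$ for $i\in[p]$ and $C_{p+i}=Q_{i+1}\vee\dots\vee Q_q$ for $i\in[q-1]$. These tables are nondecreasing when the $R_i$ and $Q_i$ are. So we may use such inequalities freely.

Introduce tables $P_X,P_X'$ for each variable $X$, tables $A_j,E_j$ for $j\in[K]$, and tables $A,E$. Require
\[
P_X\le P_X',\qquad P_X'\le P_X,\qquad A_1\wedge\dots\wedge A_K\le A,\qquad E\le E_1\vee\dots\vee E_K .
\]
For each clause $\kappa$ of $\varphi$, require
\begin{equation}\label{eq:clause}
A\wedge\bigwedge_{\neg X\in\kappa}P_X\ \le\ E\vee\bigvee_{X\in\kappa}P_X .
\end{equation}
For each $t\in[r]$, pin $A_j$ to $1$ and $E_j$ to $0$ on the set where $(y_j,y_j')=(t,r+1-t)$. For each given variable $X$ and each choice of $(a_j)_{j\in\sigma(X)}$, pin $P_X$ to the given value on the set where $(y_j,y_j')=(a_j,r+1-a_j)$ for all $j\in\sigma(X)$. Mark $P_X'$ with $\downarrow$ in $y_j$ and $y_j'$ for all $j\notin\sigma(X)$. All other marks are $\uparrow$.

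[Part 1.] In a solution we have $P_X=P_X'$. The marks then make $P_X$ constant in $y_j$ and $y_j'$ for $j\notin\sigma(X)$, so $P_X\circ\iota$ has the correct scope. The pins give the correct values for the given variables. At each point $\iota(a)$ we have $A=1$ and $E=0$, so~\eqref{eq:clause} says that $\kappa$ holds at $a$.

[Part 2.] Take a solution of the scoped system. Let $P_X(y)=P_X'(y)=1$ exactly when some $a$ with $X(a)=1$ satisfies $a_j\le y_j$ and $r+1-a_j\le y_j'$ for all $j\in\sigma(X)$. These tables are nondecreasing, do not depend on the coordinates marked $\downarrow$, and satisfy $P_X\circ\iota=X$. Let $A_j$ be the indicator of $y_j+y_j'\ge r+1$ and $E_j$ the indicator of $y_j+y_j'\ge r+2$. Put $A=\bigwedge_jA_j$ and $E=\bigvee_jE_j$. Then~\eqref{eq:clause} holds on the image of $\iota$ because $\varphi$ does. It holds at every other point because there $A=0$ or $E=1$. The remaining requirements hold by definition.\qed
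\end{proof}

We now place all the tables inside one classifier.

\begin{lemma}\label{lem:boxes}
From a table system with $O(L)$ tables and constraints one can compute, in time polynomial in $L$ and $r$, a grid
\[
D=\{-1,\dots,6\}^{m_0}\times\{0,\dots,r\}^{2K},\qquad m_0=O(L),
\]
a point $e_P\in\{0,1\}^{m_0}$ for each table $P$, and $O(L(r^2+K))$ disjoint boxes of $D$ with labels in $\{0,1\}$ and at most $4^K$ corners each, such that:
\begin{enumerate}
\item if a glitch-free classifier $f$ on $D$ agrees with the labels on all boxes, then the tables $P(y)=f(e_P,y)$ form a solution;
\item if there is an increasing solution, then some glitch-free classifier on $\R^{m_0+2K}$ agrees with the labels on all boxes.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.}
The first $m_0$ features are \emph{control} features. There is one feature $z_P$ for each table $P$, and there are two features $u_\gamma,v_\gamma$ for each constraint $\gamma$. Let $e_P$ be the unit vector of $z_P$.

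Fix a constraint $\gamma$ on $P_1,P_2,P_3$ and an index $t\in\{1,2,3\}$. Define the following control points. We list the coordinates $(u_\gamma,v_\gamma,z_{P_t})$, and all others are zero.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
$j$ & $0$ & $1$ & $2$ & $3$\\
\midrule
$c_j$ & $(0,0,1)$ & $(0,t,1)$ & $(1,t,1)$ & $(1,t,0)$\\
$b_j$ & & $(0,2t,1)$ & $(2,t,1)$ & $(1,t,-1)$\\
\bottomrule
\end{tabular}
\end{center}
Thus $c_0=e_{P_t}$. For $j=1,2,3$, the points $c_{j-1},c_j,b_j$ lie in this order on an axis-parallel line $\ell_j(\gamma,t)$ of $\R^{m_0}$. The three points $c_3$ belonging to $t=1,2,3$ lie in this order on the line $\ell(\gamma)$ on which $u_\gamma=1$, $v_\gamma$ is free, and all other coordinates are zero.

If $\gamma$ has type $\wedge$, put $(\beta_1,\beta_2,\beta_3)=(1,0,1)$. If it has type $\vee$, put $(\beta_1,\beta_2,\beta_3)=(0,1,0)$. The labeled boxes are:
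\begin{itemize}
\item $\{b_j\}\times Y$ with label $\beta_t$, for all $\gamma$, $t$ and $j\in\{1,2,3\}$;
\item $\{e_P\}\times B$ with the prescribed value as label, for each pin of $P$ on a set $B$;
\item $\{e_P\}\times Y_i$ for each table $P$ and each coordinate $i\in[2K]$, with label $0$ if the mark is $\uparrow$ and label $1$ if it is $\downarrow$. Here $Y_i$ consists of the points whose $i$-th coordinate is $0$ and whose other coordinates lie in $[r]$.
\end{itemize}
These boxes are disjoint, and their number and their numbers of corners are as stated.

\smallskip\noindent\textbf{Proof of part 1.}
The pins hold. A monotone Boolean sequence is nondecreasing if it starts with $0$ and nonincreasing if it starts with $1$, so the marks hold too. Fix $y\in Y$ and write $f(c)$ for $f(c,y)$. If $\beta_t=1$, then $f(b_j)=1$, and avoiding the pattern $101$ gives $f(c_{j-1})\le f(c_j)$ for each $j$. Hence $P_t(y)\le f(c_3)$. In the same way, $\beta_t=0$ gives $P_t(y)\ge f(c_3)$. In both cases, $P_t(y)=\beta_t$ implies $f(c_3)=\beta_t$.

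The constraint $\gamma$ fails at $y$ exactly when $P_t(y)=\beta_t$ for all three $t$. In that case $f$ would show the pattern $101$ or $010$ on $\ell(\gamma)$. So all constraints hold.

\smallskip\noindent\textbf{Proof of part 2: the gadgets form a multilinear zero set.}
Let $\Gamma\subseteq\R^{m_0}$ be the union of all points $e_P$ and all lines $\ell(\gamma)$ and $\ell_j(\gamma,t)$. We claim that $\Gamma$ is the common zero set of the following multilinear polynomials:
\begin{enumerate}
\item[(i)] each product of two distinct control features that do not lie together in any set $\{u_\gamma,v_\gamma,z_P\}$ with $P$ occurring in $\gamma$;
\item[(ii)] $\prod_P(1-z_P)\prod_\gamma(1-u_\gamma)$;
\item[(iii)] $z_{P_t}u_\gamma(v_\gamma-t)$, for each constraint $\gamma$ on $P_1,P_2,P_3$ and each $t$.
\end{enumerate}
They vanish on $\Gamma$. For (iii), this uses that the three tables of a constraint are distinct. Conversely, consider a common zero. By (i), at most one $z_P$ is nonzero, and at most one constraint $\gamma$ is \emph{active}, meaning that $(u_\gamma,v_\gamma)\ne(0,0)$.

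If all $z_P$ vanish, then (ii) places the point on a line $\ell(\gamma)$. If $z_P\ne0$ and no constraint is active, then (ii) shows that the point is $e_P$. If $z_P\ne0$ and $\gamma$ is active, then (i) shows that $P$ is the table $P_t$ of $\gamma$ for some $t$. Now (ii) and (iii) give
\[
(z_P=1\text{ or }u_\gamma=1)\qquad\text{and}\qquad(u_\gamma=0\text{ or }v_\gamma=t).
\]
The three consistent combinations are the lines $\ell_1(\gamma,t)$, $\ell_2(\gamma,t)$ and $\ell_3(\gamma,t)$. This proves the claim.

Let $\bar Y=\{0,\dots,r\}^{2K}$. We will define a classifier $F$ on $\Gamma\times\bar Y$ that agrees with the labels and is monotone on every line of $\R^{m_0}\times\bar Y$ contained in $\Gamma\times\bar Y$. Prop.~\ref{prop:extension} extends it to a glitch-free classifier on $\R^{m_0}\times\bar Y$. Rounding each of the last $2K$ features to the nearest element of $\{0,\dots,r\}$ then completes the proof.

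\smallskip\noindent\textbf{Proof of part 2: values on the gadgets.}
The only real lines contained in $\Gamma$ are the finitely many listed ones. Comparing nonzero coordinates shows that they meet only at the points $c_j$. Fix an increasing solution. We attach a nondecreasing function $T_c\colon Y\to\{0,1\}$ to every $c\in\Gamma$.
\begin{itemize}
\item At $e_P$ it is $P$.
\item On $\ell(\gamma)$ it is $P_1$ where $v_\gamma<2$ and $P_3$ where $v_\gamma>2$. Where $v_\gamma=2$, it is $P_1\wedge P_3$ for type $\wedge$ and $P_1\vee P_3$ for type $\vee$.
\item On $\ell_j(\gamma,t)$ it is the constant $\beta_t$ on the open ray from $c_j$ through $b_j$. At the other points of this line it is $P_t$, except at $c_3$, where it has just been defined.
\end{itemize}
These rules agree where lines meet. Put $F(c,y)=T_c(y)$ for $y\in Y$.

For fixed $y\in Y$, this is monotone along each line of $\Gamma$. Along $\ell(\gamma)$, the middle value lies between the outer ones. Along $\ell_3(\gamma,2)$, the successive values are $P_2\ge P_1\wedge P_3\ge0$ for type $\wedge$ and $P_2\le P_1\vee P_3\le1$ for type $\vee$. Along the other lines, the function $T_c$ changes at most once.

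It remains to treat points $y$ with a zero coordinate. For $i\in[2K]$, define $d_i\colon\Gamma\to\{0,1\}$ as follows. Put $d_i(c)=1$ if there is a table $P$ marked $\downarrow$ in coordinate $i$ such that either $c=e_P$, or $c$ lies on a line $\ell_1(\gamma,t)$ through $e_P$ and has $v_\gamma<t$. Put $d_i(c)=0$ otherwise. Then $d_i$ changes at most once along each line $\ell_1(\gamma,t)$ and vanishes on the other lines. Moreover, if $d_i(c)=1$, then $T_c=P$ is constant in coordinate $i$. For $y\in\bar Y\setminus Y$, put $F(c,y)=d_i(c)$, where $i$ is the first zero coordinate of $y$.

Now $F$ agrees with all labels and is monotone along the lines of $\Gamma$ for every $y\in\bar Y$. Consider finally a line on which $c$ is fixed and the $i$-th coordinate of $y$ varies. If another coordinate of $y$ is zero, then $F$ is constant after the first point of the line. Otherwise the line shows the value $d_i(c)$ followed by values of $T_c$. This is either $0$ followed by a nondecreasing sequence, or $1$ followed by a constant sequence. In all cases $F$ is monotone on the line.\qed
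\end{proof}

Given a scoped system $\Sigma$, apply both lemmas, and let $S_\Sigma$ be the training set of all corners of the boxes, with their labels. The box that pins the table $\mathbf 0$ has $4^K$ corners, so
\begin{equation}\label{eq:size}
4^K\le n=O\bigl(L(r^2+K)4^K\bigr),\qquad m=O(L).
\end{equation}
Prop.~\ref{prop:corners} and the two lemmas give the following facts.
\begin{itemize}
\item[(A)] If $\Sigma$ has a solution, then some glitch-free classifier on $\R^m$ agrees with all boxes, and so fits $S_\Sigma$.
\item[(B)] If a classifier $f$ fits $S_\Sigma$ and is glitch-free on $D$, then the functions $X(a)=f(e_{P_X},\iota(a))$ solve $\Sigma$.
\end{itemize}
The sides of $D$ have length at most $\Delta=\max\{7,r\}$. So (B) applies to every $(1/\Delta)$-free fit. Rescaling all features by a common factor replaces $1/\Delta$ by any desired $\alpha$.

\begin{proof}[of Theorem~\ref{thm:hard}]
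We use the standard encoding of computations by tilings~\cite[Sec.~6.1]{bgg}. Let a language be accepted in nondeterministic time $T(N)\ge N$. There are a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, a constant $C$, and a polynomial-time map from inputs of length $N$ to words in $\Theta^N$, with the following property. For every $R\ge(T(N)+2)^C$, the input is accepted exactly when the $R\times R$ torus has a tiling whose horizontal and vertical neighbors lie in $H$ and $V$ and whose first row begins with that word.

Take $r=\max\{2,N\}$ and $k$ with $R=r^k\ge(T(N)+2)^C$. Put $K=4k$, and read $a\in[r]^K$ as the base-$r$ digits of two positions $\xi,\xi'$ on the torus. For each tile $\tau$, introduce a variable $X_\tau$ whose scope is the digits of $\xi$, and a variable $X_\tau'$ whose scope is the digits of $\xi'$. Require that:
\begin{itemize}
\item exactly one $X_\tau$ is true;
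\item if $\xi=\xi'$, then $X_\tau=X_\tau'$ for all $\tau$;
\item if $\xi'$ is the right (upper) neighbor of $\xi$, then $X_\tau\wedge X'_{\tau'}$ is false for all $(\tau,\tau')$ outside $H$ (outside $V$);
\item if $\xi$ is one of the first $N$ positions of the first row, then its tile is the prescribed one.
\end{itemize}
These requirements form a Boolean circuit of size $O(k)$. Its inputs are the tile variables and $O(k)$ given variables on at most two digits. The given variables say that a digit is smallest or largest, that two digits are equal or cyclically consecutive, or that the word has a specified tile at the position named by a digit. Adding a variable of full scope for each gate turns the circuit into a CNF formula. We obtain a scoped system $\Sigma$ of length $L=O(k)$. The second requirement forces the primed and unprimed variables to describe the same tiling. So $\Sigma$ has a solution exactly when the input is accepted.

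[Part 1.] If $T(N)=N^{O(\log N)}$, then we may take $k=O(\log N)$. By~\eqref{eq:size}, $S_\Sigma$ has polynomial size and $O(\log n)$ features, and it is computed in polynomial time. By (A) and (B), it has a $(1/\Delta)$-free fit exactly when the input is accepted.

[Part 2.] A CNF formula is a scoped system with $K=1$, $r=2$ and empty scopes. Every feature then takes at most $8$ values on $D$.

[Part 3.] If $T(N)=2^{N^{O(1)}}$, then $k$ and the number of boxes are polynomial in $N$. Let $\M(x)$ be $1$ if $\lfloor x\rfloor$ lies in a box labeled $1$, let it be $-1$ if $\lfloor x\rfloor$ lies in a box labeled $0$, and let it be $0$ otherwise.

One tree of polynomial size computes $\M$. It first identifies the control part of $\lfloor x\rfloor$ among the $O(L)$ control points that carry boxes. It then reads the at most four coordinates fixed by the pins at that point. Finally it scans the other coordinates and remembers the position of a zero. It outputs $0$ on meeting a second zero or a value outside $\{0,\dots,r\}$, and otherwise it has enough information to identify the box. This uses $O(L^2+Lr^4K^2)$ nodes.

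If $f$ is the classifier in (A), then $x\mapsto f(\lfloor x\rfloor)$ is a glitch-free repair of $\M$. Conversely, every $(1/\Delta)$-free repair fits $S_\Sigma$, and (B) applies.\qed
\end{proof}

Together with Thm.~\ref{thm:membership}, this gives our main result.

\begin{corollary}\label{cor:main}
$\FIT$ is $\NQ$-complete and $\REP$ is NEXP-complete. There is $\delta>0$ with $\FIT\notin\NTIME(N^{\delta\log N})$. In particular, neither problem is in NP. For each fixed $s_0\ge8$, $\FIT$ restricted to $s\le s_0$ is NP-complete.
\end{corollary}

\begin{proof}
Only the time bound remains. By the nondeterministic time hierarchy theorem~\cite{sfm}, some language in $\NQ$ is not in $\NTIME(N^{\log N})$. It reduces to $\FIT$ in time $O(N^b)$ for some constant $b$. If $\FIT$ were in $\NTIME(N^{\delta\log N})$ with $\delta<1/b^2$, then this language would be in $\NTIME(N^{\log N})$.\qed
\end{proof}

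The same construction shows that the tree of Thm.~\ref{thm:tree} cannot be replaced by an ensemble of polynomial size, whatever the training time.

\begin{theorem}\label{thm:size}
Fix any rational $\alpha>0$. For infinitely many $n$ there is a training set with $n$ examples and $O(\log n)$ features that has a glitch-free fit, and for which every ensemble computing an $\alpha$-free fit has size at least $n^{(1/16-o(1))\log n}$.
\end{theorem}

\begin{proof}
Let $\Sigma$ have the given variables $O_j(a)=a_j\bmod2$ for $j\in[K]$, and variables $X_j$ of full scope. Let $\varphi$ say that $X_1=O_1$ and $X_j=X_{j-1}\oplus O_j$ for $j>1$. Then $L=O(K)$, and in the unique solution $X_K(a)$ is the parity of $a_1+\dots+a_K$. By (A), $S_\Sigma$ has a glitch-free fit.

Suppose that $(\M,\theta)$ computes a fit that is glitch-free on $D$. Put $p(a)=\M(e_{P_{X_K}},\iota(a))-\theta$. By (B), $p(a)\ge0$ when the parity is odd and $p(a)<0$ when it is even. Hence
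\begin{equation}\label{eq:alt}
\sum_{\varepsilon\in\{0,1\}^K}(-1)^{\varepsilon_1+\dots+\varepsilon_K}\,p(a+\varepsilon)\ne0\qquad\text{for every }a\in[r-1]^K,
\end{equation}
since the nonzero terms all have the same sign and there is at least one.

The constant $\theta$ contributes nothing to this sum. The points $a$ for which $(e_{P_{X_K}},\iota(a))$ reaches a given leaf form a product $I_1\times\dots\times I_K$ of intervals. The contribution of that leaf to~\eqref{eq:alt} is its value times
\[
\prod_{j=1}^K\bigl(\mathbf 1_{I_j}(a_j)-\mathbf 1_{I_j}(a_j+1)\bigr),
\]
which is nonzero for at most $2^K$ points $a$. So $\M$ has at least $((r-1)/2)^K$ leaves. For $r=2^K+1$ this number is $2^{K(K-1)}$, while~\eqref{eq:size} gives $2K\le\log n\le4K+O(\log K)$. Rescaling the features gives the statement for the prescribed $\alpha$.\qed
\end{proof}

Taking $7\le r\le2^K+1$ in this proof gives the bound $n^{\Omega(\log s)}$ with $s=r+1$. So the exponent in Thm.~\ref{thm:tree} also has the right order in $s$.

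\begin{remark}[Training errors]\label{rem:errors}
Fix $\delta>0$. Given an instance with $n_0$ examples, add a feature and place one copy of the instance at each of $\lceil n_0^{1/\delta}\rceil$ values of it. A positive instance stays positive. For a negative instance, every $\alpha$-free classifier errs on every copy, and so on at least $n^{1-\delta}$ of the $n$ new examples. It is therefore $\NQ$-hard to distinguish no errors from $n^{1-\delta}$ errors.
\end{remark}

\noindent\textbf{Real-valued scores.}
Glitches can also be measured on the score $\M(x)$ before thresholding. The upper bound then loses a factor of two in magnitude, and the lower bounds hold against any factor.

\begin{theorem}\label{thm:scores}
Fix any rational $\alpha>0$.
\begin{enumerate}
\item For every $\alpha$-free $f\colon\R^m\to\R$ and every $S$, some $2\alpha$-free tree with at most $ms\,n^{\log s}$ leaves agrees with $f$ on $S$.
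\item It is $\NQ$-hard to distinguish training sets that have a glitch-free fit from those for which no $\alpha$-free $f\colon\R^m\to\R$ is within $1/4$ of all labels.
\item Thm.~\ref{thm:size} also holds for ensembles whose score is $\alpha$-free and within $1/4$ of all labels.
\end{enumerate}
\end{theorem}

\begin{proof}
[Part 1.] Apply Prop.~\ref{prop:closure} with $G_i$ the set of values of feature $i$ on $S$, and with $F=f|_U$. Compose the extension with rounding to the nearest element of $G_i$ in each coordinate, breaking ties to the right. If $x<y<z$ are rounded to $a<b<c$, then $x\le(a+b)/2$ and $z\ge(b+c)/2$. Hence $z-x\ge(c-a)/2$, and magnitudes at most double.

[Parts 2 and 3.] Use $S_\Sigma$ with $\alpha'=1/(2\Delta|D|^3)$, which has polynomial bit length. Let $f$ be $\alpha'$-free and within $1/4$ of all labels. For every $\theta\in(1/4,3/4]$, the indicator $f_\theta$ of $f\ge\theta$ fits $S_\Sigma$. A triple in $D$ is a glitch of $f_\theta$ only if it is a glitch of $f$. The values $\theta$ for which this happens form an interval whose length is the smaller of the two jumps, and this is less than $\alpha'\Delta$. These intervals have total length less than $1/2$. So some $f_\theta$ fits $S_\Sigma$ and is glitch-free on $D$, and the proofs of Thms.~\ref{thm:hard} and~\ref{thm:size} apply to it. Finally, rescale the features to turn $\alpha'$ into $\alpha$.\qed
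\end{proof}

\subsection{Training Algorithms via MILP Encoding and Median Splits}

\noindent\textbf{The MILP encoding.}
Compute $\rho$ and $U$ as in the proof of Thm.~\ref{thm:tree}, and introduce a binary variable $F_x$ for each $x\in U$. Solve
\begin{align*}
\min\quad&\sum_{x\in S:\,\lambda(x)=0}F_x+\sum_{x\in S:\,\lambda(x)=1}(1-F_x)\\
\text{subject to}\quad&0\le F_{x^-}-F_x+F_{x^+}\le1,
\end{align*}
with one constraint for each triple $x^-<_ix<_ix^+$ in $U$ of width at most $1/\alpha$. The constraint excludes exactly the patterns $010$ and $101$. Every $\alpha$-free classifier restricts to a feasible solution. By Prop.~\ref{prop:closure} and Lemma~\ref{lem:grid}, every feasible solution extends to an $\alpha$-free tree.

The optimum is therefore the least training error of any $\alpha$-free classifier on $\R^m$. The program has at most $n^{1+2\log s}$ variables, independently of $m$. Since MILP feasibility is in NP, Cor.~\ref{cor:main} rules out any exact encoding that is computed in time $N^{o(\log N)}$.

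\smallskip\noindent\textbf{Separated data.}
In our hard instances, differently labeled examples share many feature values. When they differ in enough features, fitting is always possible and fast. The amounts by which they differ play no role.

\begin{theorem}\label{thm:separated}
\begin{enumerate}
\item Suppose that any two differently labeled examples differ in at least $8\log n$ features. Then a glitch-free tree with at most $n$ leaves fits the data, and a randomized algorithm finds one with $O(nm)$ operations in expectation. The labels may be arbitrary real numbers.
\item For every fixed $\delta>0$, $\FIT$ remains $\NQ$-hard when any two differently labeled examples differ in at least $(1-\delta)\log n$ features.
\end{enumerate}
\end{theorem}

\begin{proof}
[Part 1.] Start with one leaf and process the features $i=1,\dots,m$ in order. At step $i$, consider each leaf present at the start of the step and the set $C$ of examples that reach it. Let $t$ be a median value of feature $i$ on $C$. The sets $C^-=\{x\in C:x_i<t\}$ and $C^+=\{x\in C:x_i>t\}$ each have at most $|C|/2$ elements. Choose one of them by a fair coin. If it is nonempty, split it off with one test on feature $i$.

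Every leaf contains an example, so there are at most $n$ leaves. Each path tests each feature at most once. Along any line the tree therefore has at most two constant pieces, and it is glitch-free for every choice of leaf values.

Fix two differently labeled examples. Let $W_i$ be the number of examples in their common leaf after step $i$, or $0$ if they have been separated. Then $W_0=n$ and $W_i\le W_{i-1}$. Suppose that they are still together and differ in feature $i$. One of them lies in $C^-$ or $C^+$, and that set is split off with probability $1/2$. In this event $W_i\le W_{i-1}/2$. Thus $\mathbb{E}W_i\le\frac34\mathbb{E}W_{i-1}$ at every feature in which they differ, and
\[
\Pr[W_m>0]\le\tfrac12\,\mathbb{E}W_m\le\tfrac n2\,(3/4)^{8\log n}\le\tfrac1{2n^2},
\]
because $(3/4)^8<1/8$. By a union bound, all differently labeled pairs are separated with probability at least $3/4$. In that case we give each leaf the label of its examples, and otherwise we restart. With linear-time median selection, one attempt takes $O(nm)$ operations.

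[Part 2.] Take a hard instance $S_\Sigma$ with $n_0$ examples and $\alpha=1/\Delta\le1/4$. Add $d=\lceil\delta^{-1}\log n_0\rceil$ features. Replace each example $x$ labeled $1$ by the points $\{x\}\times\{-1,1\}^d$, and each example labeled $0$ by $\{x\}\times\{-2,2\}^d$, keeping the labels. There are now $n=2^dn_0$ examples, which is polynomial in $n_0$. Differently labeled examples differ in at least $d\ge(1-\delta)\log n$ features.

An $\alpha$-free fit of the old instance gives one of the new instance by ignoring the new features. Conversely, an $\alpha$-free fit $f$ of the new instance is glitch-free on each set $\{x\}\times[-2,2]^d$. By Prop.~\ref{prop:corners}, $x\mapsto f(x,0)$ is then an $\alpha$-free fit of the old instance.\qed
\end{proof}

\section{Discussion}\label{sec:discussion}

Passing from two-point to three-point witnesses leaves the verification of tree ensembles in NP, but it moves the construction of models outside NP. We have determined the exact complexity classes of fitting and repair, and the size of the smallest fitting ensemble up to a constant in the exponent. Any training method that always returns an ensemble of polynomial size must, on some data, accept a glitch or a training error that a larger model would avoid.

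These are worst-case results about training data. We have not evaluated the algorithms experimentally, and we make no claim about their test error.

Three questions remain. First, Remark~\ref{rem:errors} tolerates $n^{1-\delta}$ errors, and we do not know whether ensembles of polynomial size suffice when a small constant fraction of errors is allowed. Second, the best constant in Thm.~\ref{thm:separated} lies between $1$ and $8$. Third, Prop.~\ref{prop:extension} leaves much freedom in the choice and order of the polynomials. It would be useful to spend this freedom on generalization, or on staying close to a given model.

\begin{thebibliography}{99}

\bibitem{balister}
Balister, P., Bollob\'as, B., Lee, J., Narayanan, B.: Line percolation. arXiv:1403.6851 (2014)

\bibitem{berkowitz}
Berkowitz, S.J.: On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto (1982)

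\bibitem{bgg}
B\"orger, E., Gr\"adel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)

\bibitem{calzavara26}
Calzavara, S., Cazzaro, L., Cordy, M.: Verifiability by typing for tree ensembles. arXiv:2612.09148 (2026)

\bibitem{calzavara23}
Calzavara, S., Cazzaro, L., Pibiri, G.E., Prezza, N.: Verifiable learning for robust tree ensembles. In: ACM CCS (2023)

\bibitem{chandra}
Chandra, S., Chaurasia, H., Gupta, A., Mallik, K., Shankaranarayanan, K., Varshney, N.: Verifying glitches in decision tree ensembles. arXiv:2507.14492 (2025)

\bibitem{elaroussi}
Elaroussi, M., Nourine, L., Vilmin, S.: Half-space separation in monophonic convexity. arXiv:2404.17564 (2024)

\bibitem{kantchelian}
Kantchelian, A., Tygar, J.D., Joseph, A.D.: Evasion and hardening of tree ensemble classifiers. In: ICML (2016)

\bibitem{mcshane}
McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc. \textbf{40}, 837--842 (1934)

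\bibitem{minsky}
Minsky, M., Papert, S.: Perceptrons. MIT Press (1969)

\bibitem{moller}
M\"oller, H.M., Buchberger, B.: The construction of multivariate polynomials with preassigned zeros. In: EUROCAM. LNCS, vol.~144, pp.~24--31 (1982)

\bibitem{nie}
Nie, Z., Wang, A.Y.: Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. arXiv:1402.3018 (2014)

\bibitem{peterson}
Peterson, G.L., Reif, J.H.: Multiple-person alternation. In: FOCS, pp.~348--363 (1979)

\bibitem{restrepo}
Restrepo, A., Bovik, A.C.: Locally monotonic regression. IEEE Trans. Signal Process. \textbf{41}(9), 2796--2810 (1993)

\bibitem{sfm}
Seiferas, J.I., Fischer, M.J., Meyer, A.R.: Separating nondeterministic time complexity classes. J. ACM \textbf{25}(1), 146--167 (1978)

\bibitem{seiffarth}
Seiffarth, F., Horv\'ath, T., Wrobel, S.: Maximal closed set and half-space separations in finite closure systems. arXiv:2001.04417 (2020)

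\bibitem{sidiropoulos}
Sidiropoulos, N.D.: Fast digital locally monotonic regression. IEEE Trans. Signal Process. \textbf{45}(2) (1997)

\end{thebibliography}

\end{document}
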